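\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nc}{\varnothing}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\lost}{\mathrm{lost}}

\title{Exact detection-efficiency thresholds for instrumental inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental inequalities test whether data can be explained by a classical latent factor, and entangled states can violate them. As in a Bell test, a violation is conclusive only if the runs in which a particle goes undetected are kept. In this work we determine exactly how much loss an instrumental test can tolerate. We assume that each of the two systems either is detected or is lost as a whole, independently, and we allow any finite dimension and any finite cardinalities of the variables. With positive efficiencies $\eta_A$ and $\eta_B$ at the first and second station, a quantum violation is possible if and only if $\eta_B>1/2$ or $\eta_A+\eta_B>1$. The critical symmetric efficiency is therefore $1/2$, whereas it is zero for Bell tests. The violations come from explicit inequalities built on an exclusivity graph over a finite field. For all other efficiencies a classical model exists, even if the source is an arbitrary no-signalling box. We also find the exact region when the state is mixed with the product of its marginals and, for noiseless states, when losses at the first station are recorded as a separate outcome.
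\end{abstract}

\section{INTRODUCTION}
An instrumental variable $X$ makes it possible to learn about the effect of a treatment $A$ on an outcome $B$ when both are influenced by a latent factor. The assumptions behind the method can be tested through the inequalities found by Pearl \cite{pearl1995} and Bonet \cite{bonet2001}. If the latent factor is an entangled state, some instrumental inequalities can be violated although every causal assumption is met \cite{chaves2018,himbeeck2019}, and such violations have been used to certify randomness \cite{agresti2020}.

These conclusions are exposed to the detection loophole \cite{pearle1970}: a classical source can fake a violation if undetected runs are discarded. The first experiment relied on fair sampling, and its authors estimated that efficiencies above $90\%$ would be needed to do without it \cite{chaves2018}. Van Himbeeck et al.\ \cite{himbeeck2019} showed that any violation of the CHSH inequality \cite{chsh} can be turned into a violation of Bonet's inequality. This carries over the known CHSH requirements, namely a symmetric efficiency above $2/3$ \cite{eberhard1993} and, more generally, $1/\eta_A+1/\eta_B<3$ \cite{cabello2007}. Losses in the instrumental scenario are further studied in \cite{cao2021,sarubi2026}.

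For Bell tests, $2/3$ is not a fundamental limit. With enough settings and a large enough dimension, any positive efficiency suffices \cite{massar2002}, and graph methods give many constructions of this kind \cite{xu2023}. Whether instrumental tests behave in the same way has been unclear, because little is known about their quantum violations at large cardinalities. Poderini et al.\ \cite{poderini2019} approached this regime with the exclusivity graphs of \cite{cabello2014}. Comparing the graphs of the two scenarios, they suggested that the resemblance between Bell and instrumental tests is confined to particular numbers of inputs and outputs. To our knowledge, no instrumental violation was known at a symmetric efficiency below $2/3$, and no positive lower bound was known to hold for all cardinalities.

Here we solve the problem for all dimensions and cardinalities at once, in the standard model where each system is independently either detected or lost. For positive efficiencies, a quantum violation exists precisely when
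\begin{equation}
\eta_B>\tfrac12\qquad\text{or}\qquad \eta_A+\eta_B>1 .
\label{eq:intro}
\end{equation}
Thus either detector may be arbitrarily poor, provided the other one is good enough, while the CHSH region requires both efficiencies to exceed $1/2$. On the other hand, if neither exceeds $1/2$, no state and no inequality will do. The two scenarios therefore part ways at large cardinalities, as suggested in \cite{poderini2019}.

We first describe the model of losses and noise. We then construct an exclusivity graph with a robust Kochen--Specker property and derive two instrumental inequalities from it. Finally we give a classical model which shows that these two inequalities cannot be improved upon. The longer proofs are in the supplemental material.

\section{INSTRUMENTAL TESTS WITH LOSSES AND NOISE}
All observed variables take finitely many values. A distribution $p(a,b|x)$ is \emph{classical} if
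\begin{equation}
p(a,b|x)=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|a,\lambda).
\label{eq:classical}
\end{equation}
Classical distributions are the mixtures of deterministic strategies, in which $a$ is a function of $x$ and $b=g(a)$ is a function of $a$. They form a polytope, so a distribution is non-classical exactly when it violates some instrumental inequality.

In a quantum realization, Alice and Bob share a state $\rho$. Alice performs a measurement $\{E_{a|x}\}_a$ and sends her outcome to Bob, who performs a measurement $\{F_{b|a}\}_b$. Both may be general POVMs. The ideal statistics and the two marginals are
\begin{equation}
p_0(a,b|x)=\tr[\rho\,(E_{a|x}\otimes F_{b|a})],\qquad
\pi(a|x)=\sum_b p_0(a,b|x),\qquad
q(b|a)=\tr[\rho_B F_{b|a}].
\end{equation}
Apart from normalization, our classical model will use only the property
\begin{equation}
0\le p_0(a,b|x)\le q(b|a),
\label{eq:ns}
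\end{equation}
which also holds if the state is replaced by any no-signalling box.

Alice's system is detected with probability $\eta_A$ and, independently, Bob's with probability $\eta_B$. When Bob's system is lost he records a special symbol $\nc$. When Alice's is lost she must still send a value, which she draws from a \emph{fallback} distribution $r(a|x)$ of her choice. We also allow a visibility $v$, meaning that the source emits $v\rho+(1-v)\rho_A\otimes\rho_B$. For a maximally entangled state this is white noise. With
\begin{equation}
w_1=\eta_A v,\qquad w_2=\eta_A(1-v),\qquad w_3=1-\eta_A,
\end{equation}
the observed distribution, with no run discarded, is
\begin{equation}
\begin{aligned}
p(a,b|x)&=\eta_B\big[w_1p_0(a,b|x)+\big(w_2\pi(a|x)+w_3r(a|x)\big)q(b|a)\big],\\
p(a,\nc|x)&=(1-\eta_B)\big[\eta_A\pi(a|x)+w_3r(a|x)\big].
\end{aligned}
\label{eq:lossy}
\end{equation}
This covers both usual treatments of a missing click. Alice may absorb it into an ordinary outcome or reserve a value of $A$ for it. Bob gains nothing by absorbing $\nc$, since processing $b$ preserves the form \eqref{eq:classical}.

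\section{A ROBUST KOCHEN--SPECKER GRAPH}
In an exclusivity graph the vertices are events, and adjacent events are represented in quantum theory by orthogonal vectors \cite{cabello2014}. One form of the Kochen--Specker theorem \cite{ks1967} says that, for suitable families of bases, every choice of one vector from each basis contains an orthogonal pair. To withstand losses we need a family in which \emph{almost all} pairs of chosen vectors are orthogonal.

Let $\F$ be the field with $Q$ elements, where $Q$ is a power of two, and let $\chi:\F\to\{\pm1\}$ be a non-trivial additive character. Put $m=Q^3$. To each $a,b\in\F^3$ we associate a quadratic form on $\F^3$ and a real unit vector of dimension $m$,
\begin{gather}
f_{ab}(y)=a_1y_2y_3+a_2y_3y_1+a_3y_1y_2+b_1y_1^2+b_2y_2^2+b_3y_3^2,\\
|a,b\rangle=\frac1{\sqrt m}\sum_{y\in\F^3}\chi\big(f_{ab}(y)\big)\,|y\rangle .
\end{gather}
Vectors with quadratic phases are a standard source of mutually unbiased bases \cite{ccks1997}. The present family behaves very differently, since any two of its bases refine a common measurement with $Q$ outcomes.

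\begin{lemma}\label{lem:bases}
For every $a$, the vectors $|a,b\rangle$ form an orthonormal basis. For $z\in\F^3\setminus\{0\}$ and $u\in\F$, the projector
\begin{equation}
\Pi(a,z,u)=\sum_{b:\,f_{ab}(z)=u}|a,b\rangle\langle a,b|
\end{equation}
has rank $Q^2$, and $\Pi(a+tz,z,u)=\Pi(a,z,u)$ for all $t\in\F$.
\end{lemma}

We say that $(a,b)$ and $(a',b')$ \emph{agree} if $f_{ab}(z)=f_{a'b'}(z)$ for $z=a+a'$. In characteristic two this condition reads
\begin{equation}
z_1z_2z_3+\sum_{i=1}^3(b_i+b'_i)\,z_i^2=0 .
\label{eq:agree}
\end{equation}
Our graph has the pairs $(a,b)$ as vertices. Two distinct vertices are adjacent if they have the same $a$ or if they disagree. By Lemma~\ref{lem:bases}, adjacent vertices carry orthogonal vectors. The next lemma shows that every choice of one vertex per basis is almost a clique.

\begin{lemma}\label{lem:ks}
Let $g:\F^3\to\F^3$ be any function, and let $a,a'$ be independent and uniform in $\F^3$. The probability that $(a,g(a))$ and $(a',g(a'))$ agree is at most
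\begin{equation}
\xi=(6/Q)^{1/4}.
\end{equation}
\end{lemma}

A function $g$ of this kind is exactly a deterministic response of $B$ to $A$. This is what lets us use the graph in an instrumental test, much as Kochen--Specker sets are combined with entanglement in Bell tests \cite{heywood1983}.

\section{THE GRAPH APPLIED TO LOSSY INSTRUMENTAL TESTS}
Our main result is the following. For $v=1$ it reduces to \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $\eta_A,\eta_B,v\in(0,1]$. There is a finite-dimensional quantum experiment whose distribution \eqref{eq:lossy} is non-classical if and only if
\begin{equation}
2v\eta_B>1\qquad\text{or}\qquad \eta_A(2v-1)+\eta_B>1 .
\label{eq:region}
\end{equation}
If \eqref{eq:region} fails, then \eqref{eq:lossy} is classical for all $p_0,q$ satisfying \eqref{eq:ns} and every fallback $r$.
\end{theorem}

\subsection{TWO INEQUALITIES AND THEIR QUANTUM VIOLATION}
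Let $A$ take values in $\F^3$ and $B$ in $\F^3\cup\{\nc\}$. The instrument has two kinds of values: \emph{calibration} values $x=a\in\F^3$, and triples $x=(a,a',u)$ with $a\ne a'$ and $u\in\F$. For a triple we put $z=a+a'$ and
\begin{gather}
S_x=\{b:f_{ab}(z)=u\},\qquad S'_x=\{b:f_{a'b}(z)=u\},\\
d_x=1-p(A=a,\,B\notin S_x\,|\,x)-p(A=a',\,B\in S'_x\cup\{\nc\}\,|\,x).
\end{gather}
Here $B\notin S_x$ includes $B=\nc$. The two subtracted events are disjoint, so $d_x\ge0$. With sums over $x$ running over all triples, define
\begin{equation}
C=\frac1m\sum_{a}p(A=a,\,B\neq\nc\,|\,X=a),\qquad
D=\frac1{m^2}\sum_x d_x,\qquad
L=\frac1{m^2}\sum_x p(a',\nc|x).
\end{equation}
We claim that every classical distribution satisfies
\begin{equation}
C-D-L\le\xi\qquad\text{and}\qquad C^2-D\le\xi .
\label{eq:ineqs}
\end{equation}
The second is equivalent to the linear inequalities $2\gamma C-D\le\gamma^2+\xi$ for $\gamma\in[0,1]$.

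Both left-hand sides are convex in $p$, so it suffices to consider a deterministic strategy with response $g$. Let $c\ge C$ be the fraction of values $a$ with $g(a)\neq\nc$. Take $a\ne a'$ with $g(a)\ne\nc$, and let $x=(a,a',u)$ be the unique triple with $g(a)\in S_x$. Under this $x$ the event $A=a$, $B\notin S_x$ cannot occur. If $g(a')\ne\nc$ and the two vertices disagree, the other subtracted event cannot occur either, and $d_x=1$. If $g(a')=\nc$, then $d_x+p(a',\nc|x)=1$. Now apply Lemma~\ref{lem:ks}, after replacing the values $\nc$ of $g$ arbitrarily. Among all $m^2$ ordered pairs, including those with $a=a'$, at most a fraction $\xi$ have two responses that differ from $\nc$ and agree. Hence $D\ge c^2-\xi$ and $D+L\ge c-\xi$, which proves \eqref{eq:ineqs}.

For the quantum experiment, let $\rho$ be the maximally entangled state $m^{-1/2}\sum_y|y\rangle|y\rangle$. On receiving $a$, Bob measures the basis $\{|a,b\rangle\}_b$. For a calibration value, Alice sends $a$ whether or not her system arrives. For a triple, she tests the projector $\Pi(a,z,u)=\Pi(a',z,u)$. She sends $a'$ if the test gives a click, and $a$ in every other case, including loss.

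The projectors are real and have rank $m/Q$. Therefore $q(b|a)$ is uniform, $\pi(a'|x)=1/Q$, and $p_0$ vanishes on the events $(A=a,\,B\in S_x)$ and $(A=a',\,B\in\F^3\setminus S'_x)$. Since Alice sends only $a$ or $a'$, the number $d_x$ is the total probability of these two events. From \eqref{eq:lossy},
\begin{equation}
d_x=\frac{\eta_B}{Q}\Big[2w_2\Big(1-\frac1Q\Big)+w_3\Big],\qquad
p(a',\nc|x)=\frac{\eta_A(1-\eta_B)}{Q},\qquad C=\eta_B .
\end{equation}
There are fewer than $m^2Q$ triples, and $2w_2+w_3=1-\eta_A(2v-1)$. We obtain
\begin{equation}
C-D-L\ge\eta_A(2v\eta_B-1),\qquad
C^2-D\ge\eta_B\big[\eta_A(2v-1)+\eta_B-1\big].
\label{eq:values}
\end{equation}
Let $\delta$ be the larger of the two right-hand sides. Condition \eqref{eq:region} says that $\delta>0$, and then one of the inequalities \eqref{eq:ineqs} is violated for every $Q>6/\delta^4$. This proves the ``if'' part of Theorem~\ref{thm:main}. The local dimension is $Q^3$ and the instrument has at most $Q^7$ values, so all sizes can be taken polynomial in $1/\delta$.

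In the ideal case the experiment gives $C=1$ and $D=L=0$, the algebraic maximum of $C-D-L$. For $Q\ge8$ we have $\xi<1$, so this distribution contains no classical component of positive weight. It is an all-versus-nothing violation in the instrumental scenario.

\subsection{A CLASSICAL MODEL FOR ALL OTHER PARAMETERS}
\label{sec:model}
Write $\beta=\eta_B$. The latent variable is a table $g$ whose entries are drawn independently, with $g(a)=\nc$ with probability $1-\beta$ and $g(a)=b$ with probability $\beta q(b|a)$. Bob outputs $g(a)$.

Fix $x$ and abbreviate $\pi_a=\pi(a|x)$ and $r_a=r(a|x)$. Alice reads the table and gives each $a$, independently, a \emph{status} $s_a$. It is \emph{lost} if $g(a)=\nc$. Otherwise it is \emph{good} with probability $p_0(a,g(a)|x)/q(g(a)|a)$, which is at most one by \eqref{eq:ns}, and \emph{bad} with the remaining probability. She then selects one $a$, using only the statuses and fresh randomness. With $c_a=w_2\pi_a+w_3r_a$, she aims at the following probability $\theta_a(s)$ of selecting $a$ given that $s_a=s$:
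\begin{equation}
\begin{array}{c|ccc}
s&\bad&\lost&\good\\\hline
\Pr(s_a=s)&\beta(1-\pi_a)&1-\beta&\beta\pi_a\\
\theta_a(s)&c_a&c_a+w_1\pi_a&c_a+w_1
\end{array}
\label{eq:table}
\end{equation}
Suppose such a selection rule exists. For $b\ne\nc$, the event $g(a)=b$ occurs together with status good with probability $\beta p_0(a,b|x)$, and together with status bad with probability $\beta[q(b|a)-p_0(a,b|x)]$. Given $s_a$, the selection is independent of $g(a)$. The model therefore produces $(a,b)$ with probability
\begin{equation}
\beta p_0\,(c_a+w_1)+\beta(q-p_0)\,c_a=\beta\,(w_1p_0+c_aq),
\end{equation}
and $(a,\nc)$ with probability $(1-\beta)(c_a+w_1\pi_a)$. This is \eqref{eq:lossy}.

The difficulty is that several values of $a$ compete for a single selection, as in the contention resolution problem of Feige and Vondr\'ak \cite{fv2010}. In the supplemental material we prove that the required rule exists whenever \eqref{eq:region} fails and $v\ge1/2$. The case $v<1/2$ reduces to $v=1/2$, where \eqref{eq:region} always fails. Indeed, we may replace $p_0$ by $2vp_0+(1-2v)\pi q$, which has the same $\pi$ and still satisfies \eqref{eq:ns}. This completes the proof of Theorem~\ref{thm:main}.

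\subsection{RECORDING ALICE'S LOSSES}
In a Bell test it can never hurt to keep a missing click as a separate outcome. In an instrumental test it can, because $B$ is allowed to depend on whatever is recorded in $A$. We say that Alice's losses are \emph{recorded} if, for each $x$, one of the following holds. Either she ignores her system and sends a fixed value, or she measures it and sends a reserved value $\bot$ exactly when it is lost. In the second case $\pi(\bot|x)=0$ and $r(\bot|x)=1$.

\begin{theorem}\label{thm:recorded}
Let $v=1$ and $\eta_A,\eta_B\in(0,1]$. There is a finite-dimensional quantum experiment with recorded losses and a non-classical distribution if and only if
\begin{equation}
\eta_A\eta_B>1-e^{-\eta_B}.
\label{eq:recorded}
\end{equation}
If \eqref{eq:recorded} fails, the distribution with recorded losses is classical for all $p_0,q$ satisfying \eqref{eq:ns}.
\end{theorem}

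The symmetric threshold thus rises from $1/2$ to the positive root of $\eta^2=1-e^{-\eta}$, about $0.715$. With a perfect second detector, the threshold on $\eta_A$ rises from $0$ to $1-1/e$. The proof uses the same bases and the same classical model, together with random partitions as in Feige's work on set cover \cite{feige1998}. The function $(1-e^{-\beta})/\beta$ also governs no-signalling assistance in channel coding \cite{barman2018}.

\section{DISCUSSION}
We have found the exact range of efficiencies and visibilities in which a quantum latent factor can be told apart from a classical one by an instrumental test, when dimension and cardinalities are unrestricted. One family of bases, measured on a maximally entangled state, covers the whole range. Post-quantum no-signalling resources do not enlarge it.

The result also limits the correspondence between the Bell and instrumental scenarios. A source with $0<\eta_A=\eta_B\le1/2$ can violate a Bell inequality \cite{massar2002}, yet it violates no instrumental inequality. The conversion of \cite{himbeeck2019} therefore cannot be extended to all Bell inequalities while preserving their tolerance to loss. Unlike in a Bell test, the two stations also play different roles. Any $\eta_A>0$ suffices once $\eta_B>1/2$, whereas a small $\eta_B$ requires $\eta_A$ close to one. The latter regime is a natural one, since Bob's system has to be stored until Alice's outcome arrives.

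Our experiments establish limits of principle and are far from practical: with the bound of Lemma~\ref{lem:ks}, going below a symmetric efficiency of $2/3$ takes $Q=2^{12}$. It remains open what can be achieved with a small dimension, a binary treatment or a binary outcome. Our impossibility results also assume that a system is lost as a whole. They do not cover encodings in several particles that can be lost separately.

\begin{thebibliography}{99}\small
\bibitem{pearl1995} J. Pearl. On the testability of causal models with latent and instrumental variables. \emph{Proc. UAI}, 435 (1995).
\bibitem{bonet2001} B. Bonet. Instrumentality tests revisited. \emph{Proc. UAI}, 48 (2001).
\bibitem{chaves2018} R. Chaves et al. Quantum violation of an instrumental test. \emph{Nature Physics} 14, 291 (2018).
\bibitem{himbeeck2019} T. Van Himbeeck et al. Quantum violations in the Instrumental scenario and their relations to the Bell scenario. \emph{Quantum} 3, 186 (2019).
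\bibitem{agresti2020} I. Agresti et al. Experimental device-independent certified randomness generation with an instrumental causal structure. \emph{Commun. Phys.} 3, 110 (2020).
\bibitem{pearle1970} P. M. Pearle. Hidden-variable example based upon data rejection. \emph{Phys. Rev. D} 2, 1418 (1970).
\bibitem{chsh} J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.} 23, 880 (1969).
\bibitem{eberhard1993} P. H. Eberhard. Background level and counter efficiencies required for a loophole-free Einstein--Podolsky--Rosen experiment. \emph{Phys. Rev. A} 47, R747 (1993).
\bibitem{cabello2007} A. Cabello and J.-\AA. Larsson. Minimum detection efficiency for a loophole-free atom-photon Bell experiment. \emph{Phys. Rev. Lett.} 98, 220402 (2007).
\bibitem{cao2021} Z. Cao. Detection loophole in quantum causality and its countermeasures. \emph{Phys. Rev. A} 104, L010201 (2021).
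\bibitem{sarubi2026} T. S. Sarubi, S. Zamora, M. Alves, V. F. Alves, G. Viswanathan and R. Chaves. Detection efficiency bounds in (semi-)device-independent scenarios. arXiv:2601.00077 (2026).
\bibitem{massar2002} S. Massar. Nonlocality, closing the detection loophole, and communication complexity. \emph{Phys. Rev. A} 65, 032121 (2002).
\bibitem{xu2023} Z.-P. Xu et al. Graph-theoretic approach to Bell experiments with low detection efficiency. \emph{Quantum} 7, 922 (2023).
\bibitem{poderini2019} D. Poderini, R. Chaves, I. Agresti, G. Carvacho and F. Sciarrino. Exclusivity graph approach to Instrumental inequalities. \emph{Proc. UAI} (2019), arXiv:1909.09120.
\bibitem{cabello2014} A. Cabello, S. Severini and A. Winter. Graph-theoretic approach to quantum correlations. \emph{Phys. Rev. Lett.} 112, 040401 (2014).
\bibitem{ks1967} S. Kochen and E. P. Specker. The problem of hidden variables in quantum mechanics. \emph{J. Math. Mech.} 17, 59 (1967).
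\bibitem{ccks1997} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75, 436 (1997).
\bibitem{heywood1983} P. Heywood and M. L. G. Redhead. Nonlocality and the Kochen--Specker paradox. \emph{Found. Phys.} 13, 481 (1983).
\bibitem{fv2010} U. Feige and J. Vondr\'ak. The submodular welfare problem with demand queries. \emph{Theory of Computing} 6, 247 (2010).
\bibitem{feige1998} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 634 (1998).
\bibitem{barman2018} S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. \emph{IEEE Trans. Inf. Theory} 64, 1038 (2018).
\bibitem{kst1954} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 50 (1954).
\bibitem{schwartz1980} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27, 701 (1980).
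\bibitem{gale1957} D. Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7, 1073 (1957).
\bibitem{artstein1983} Z. Artstein. Distributions of random sets and random selections. \emph{Israel J. Math.} 46, 313 (1983).
\bibitem{bmm2012} A. Beresteanu, I. Molchanov and F. Molinari. Partial identification using random set theory. \emph{J. Econometrics} 166, 17 (2012).
\end{thebibliography}

\clearpage
\section*{SUPPLEMENTAL MATERIAL}

\subsection*{Bases on a common line share a measurement (Lemma~\ref{lem:bases})}
Put $G=f_{ab}+f_{a'b'}=f_{a+a',\,b+b'}$, so that
\[
\langle a,b|a',b'\rangle=\frac1m\sum_y\chi(G(y)).
\]
If $a=a'$, the sum factorizes into the sums $\sum_{y_i}\chi((b_i+b_i')y_i^2)$. Squaring is a bijection of $\F$, so the result is zero unless $b=b'$. The $m$ vectors $|a,b\rangle$ are thus an orthonormal basis. For $z\ne0$ the map $b\mapsto f_{ab}(z)$ is affine and non-constant, so $\Pi(a,z,u)$ has rank $Q^2$.

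Now let $a'=a+tz$. For every $s\in\F$,
\[
G(y+sz)=G(y)+s^2G(z)+st\big[z_1(y_2z_3+y_3z_2)+z_2(y_3z_1+y_1z_3)+z_3(y_1z_2+y_2z_1)\big].
\]
The bracket vanishes because each monomial occurs twice. Shifting the summation variable by $sz$ shows that the inner product equals itself multiplied by $\chi(s^2G(z))$. If $G(z)\neq0$, this factor is $-1$ for some $s$, and the inner product is zero. Hence $\Pi(a,z,u)\Pi(a',z,u')=0$ for $u\ne u'$. Both families of projectors sum to the identity, so
\[
\Pi(a,z,u)=\Pi(a,z,u)\Pi(a',z,u)=\Pi(a',z,u).
\]

\subsection*{No response function has many agreeing pairs (Lemma~\ref{lem:ks})}
We count common neighbours, in the manner of \cite{kst1954}. Say that $a$ agrees with $a'$ if $(a,g(a))$ agrees with $(a',g(a'))$, and let $\omega$ be the probability of this event. Let $a,o^1,\dots,o^4$ be independent uniform points of $\F^3$. By Jensen's inequality,
\[
\omega^4\le\Pr(a\text{ agrees with each of }o^1,\dots,o^4).
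\]
The points $o^j$ are affinely dependent with probability at most $Q^{-3}+Q^{-2}+Q^{-1}\le2/Q$.

Fix four affinely independent points $o^j$. The barycentric coordinates $\mu_j(a)$ of $a$ are polynomials of degree at most one, with
\[
\sum_j\mu_j(a)=1,\qquad\sum_j\mu_j(a)\,(a+o^j)=0 .
\]
By \eqref{eq:agree}, agreement of $a$ with $o^j$ means that
\[
\prod_{i=1}^3(a_i+o^j_i)+\sum_{i=1}^3\big(g_i(a)+g_i(o^j)\big)(a_i+o^j_i)^2=0 .
\]
Multiply this equation by $\mu_j(a)^2$ and sum over $j$. Since squaring is additive, the coefficient of $g_i(a)$ is $\big(\sum_j\mu_j(a)(a_i+o_i^j)\big)^2=0$. A point that agrees with all four is therefore a root of
\[
H(a)=\sum_{j=1}^4\mu_j(a)^2\Big[\prod_{i=1}^3(a_i+o^j_i)+\sum_{i=1}^3g_i(o^j)(a_i+o^j_i)^2\Big].
\]
This is a polynomial in $a$ whose coefficients depend only on the points $o^j$ and the values $g(o^j)$.

Each bracket equals $a_1a_2a_3+h_j(a)$ with $\deg h_j\le2$. As $\sum_j\mu_j^2=1$, we have $H=a_1a_2a_3+\sum_j\mu_j^2h_j$, so $\deg H\le4$. Each $\mu_j^2$ is a combination of $1,a_1^2,a_2^2,a_3^2$, so no product $\mu_j^2h_j$ contains the monomial $a_1a_2a_3$. Hence $H$ is a nonzero polynomial. By the Schwartz--Zippel lemma \cite{schwartz1980}, a nonzero polynomial of degree at most four vanishes at a uniform point with probability at most $4/Q$. Altogether $\omega^4\le6/Q$.

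\subsection*{The selection rule exists outside the critical region (Theorem~\ref{thm:main})}
We use the notation of Section~\ref{sec:model}. We first reduce the existence of the rule to one inequality, and then verify that inequality.

\paragraph{Reduction.}
The numbers $\tau(a,s)=\Pr(s_a=s)\,\theta_a(s)$ sum to $\sum_a(c_a+w_1\pi_a)=1$. A selection rule is a transport of the law of the status vector onto $\tau$, in which a vector $(s_a)_a$ may send mass only to the pairs $(a,s_a)$. By the supply--demand theorem \cite{gale1957}, such a transport exists if and only if the probability of every set of vectors is at most the $\tau$-mass of the pairs it can reach. A set of vectors is contained in the product of its coordinate projections, and this product reaches the same pairs. It is therefore enough to show that
\begin{equation}
\prod_a m_a\le\sum_a\sum_{s\in M_a}\tau(a,s),\qquad m_a=\Pr(s_a\in M_a),
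\label{eq:hall}
\end{equation}
for all sets $M_a\subseteq\{\bad,\lost,\good\}$. This is Artstein's criterion \cite{artstein1983}, a standard tool in partial identification \cite{bmm2012}.

If all sets except $M_a$ are fixed, the left side of \eqref{eq:hall} minus the right side is a constant plus
\[
\sum_{s\in M_a}\Pr(s_a=s)\Big[\prod_{a'\ne a}m_{a'}-\theta_a(s)\Big].
\]
This is maximized by a sublevel set of $\theta_a$. Replacing the sets one at a time, we may assume that every $M_a$ is a sublevel set of $\theta_a$. If one of them is empty, \eqref{eq:hall} is trivial. Otherwise, by the ordering in \eqref{eq:table}, the values of $a$ fall into three classes:
\[
\begin{array}{c|ccc}
\text{class}&J&I&K\\\hline
M_a&\{\bad\}&\{\bad,\lost\}&\{\bad,\lost,\good\}\\
m_a&\beta(1-\pi_a)&1-\beta\pi_a&1
\end{array}
\]
From now on write
\begin{gather*}
s=\sum_{a\in I}\pi_a,\qquad \sigma=\sum_{a\in I}\pi_a^2,\qquad k=\sum_{a\in K}\pi_a,\\
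P=\prod_am_a,\qquad Z=(1-\beta)s+k,\qquad Y=\sum_a\pi_am_a,\qquad R=\sum_ar_am_a .
\end{gather*}
Inserting \eqref{eq:table}, condition \eqref{eq:hall} becomes
\begin{equation}
P\le w_1Z+w_2Y+w_3R .
\label{eq:goal}
\end{equation}

\paragraph{Verification.}
The assumption $v\ge1/2$ and the failure of \eqref{eq:region} are equivalent to
\begin{equation}
w_1\ge w_2,\qquad w_2\ge(2\beta-1)w_1,\qquad 2w_2+w_3\ge\beta .
\label{eq:assume}
\end{equation}
Recall that $w_1+w_2+w_3=1$. Since $m_a\ge P$ for every $a$, we have $Y\ge P$ and $R\ge P$. We will also use Bonferroni's inequality: for $y_a\in[0,1]$,
\begin{equation}
\prod_a(1-y_a)\le1-\sum_ay_a+\frac12\Big[\Big(\sum_ay_a\Big)^2-\sum_ay_a^2\Big].
\label{eq:bonf}
\end{equation}

\emph{Case 1: $J$ is empty.}
Let $\pi_*$ be the largest $\pi_a$ with $a\in I$, or zero if $I$ is empty. Then $Z=1-\beta s$, $Y=1-\beta\sigma$ and $R\ge1-\beta\pi_*$. By \eqref{eq:bonf}, $P\le1-\beta s+\beta^2(s^2-\sigma)/2$. Hence
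\[
w_1Z+w_2Y+w_3R-P\ge\beta\Big[w_2(s-\sigma)+w_3(s-\pi_*)-\frac\beta2(s^2-\sigma)\Big].
\]
We have $0\le s^2-\sigma\le s-\sigma$ and $s^2-\sigma\le s^2-\pi_*^2\le2(s-\pi_*)$. The bracket is thus at least $(2w_2+w_3-\beta)(s^2-\sigma)/2$, which is non-negative by \eqref{eq:assume}.

\emph{Case 2: $J$ has one element $j$.}
Put $t=1-\pi_j=s+k$ and $h=1-\prod_{a\in I}(1-\beta\pi_a)$. Then
\[
P=\beta t(1-h),\qquad Z=t-\beta s,\qquad Y=\beta t(1-t)+t-\beta\sigma .
\]
If $\beta\le1/2$, then $Z\ge(1-\beta)t\ge P$, and \eqref{eq:goal} follows. Suppose $\beta>1/2$. Using $Y\ge P$, $R\ge P$ and $w_2\ge(2\beta-1)w_1$, we find
\begin{align*}
w_1Z+w_2Y+w_3R-P&\ge w_1\big[Z+(2\beta-1)Y-2\beta P\big]\\
&=w_1\beta\big[k+2\beta th-(2\beta-1)(t^2+\sigma)\big].
\end{align*}
By \eqref{eq:bonf}, $h\ge\beta s-\beta^2(s^2-\sigma)/2$. Since $\beta t\le1$, this gives
\[
2\beta th\ge\beta^2\big[2ts-(s^2-\sigma)\big]=\beta^2(t^2+\sigma-k^2).
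\]
Therefore
\[
k+2\beta th-(2\beta-1)(t^2+\sigma)\ge k-\beta^2k^2+(1-\beta)^2(t^2+\sigma)\ge0 .
\]

\emph{Case 3: $J$ has at least two elements.}
For every $a$ there is an element $a'\ne a$ of $J$, and $m_{a'}\le\beta$. Thus $P\le\beta m_a$ for every $a$, so $R\ge P/\beta$. Put $V=\sum_{a\in I\cup J}\pi_a(1-\pi_a)$, and note that $Y=\beta V+Z$. A product of numbers in $[0,1]$ changes by at most the sum of the changes of its factors. Together with \eqref{eq:bonf} and $(1-k)^2\le1-k$, this yields
\[
\frac{P}{\beta^2}\le\prod_{a\in J}(1-\pi_a)\prod_{a\in I}(1-\beta\pi_a)
\le\prod_{a\in I\cup J}(1-\pi_a)+(1-\beta)s\le Z+\frac V2 .
\]
Since $w_1\ge w_2$ and $\beta\le1$,
\[
w_1Z+w_2Y=(w_1+w_2)Z+w_2\beta V\ge2w_2\beta\Big(Z+\frac V2\Big)\ge\frac{2w_2P}\beta .
\]
The right side of \eqref{eq:goal} is therefore at least $(2w_2+w_3)P/\beta\ge P$.

This proves \eqref{eq:goal} in all cases. The law of the table $g$ does not depend on $x$, so the rules for the different values of $x$ together form a model of the form \eqref{eq:classical}.

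\subsection*{The threshold for recorded losses (Theorem~\ref{thm:recorded})}
\paragraph{Classical model.}
Suppose $\eta_A\le(1-e^{-\beta})/\beta$, where $\beta=\eta_B$, and use the model of Section~\ref{sec:model}. For those $x$ at which Alice ignores her system, she sends the same fixed value in the model. For the other $x$, the reduction to \eqref{eq:goal} still applies, since it did not use \eqref{eq:assume}.

As $\pi_\bot=0$, the value $\bot$ is never good and $\theta_\bot(\bad)=\theta_\bot(\lost)$. A non-empty sublevel set of $\theta_\bot$ therefore has $m_\bot=1$, and so $R=1$. With $w_2=0$, condition \eqref{eq:goal} reads
\[
1-P\ge\eta_A\,y,\qquad y=1-Z=\beta s+\sum_{a\in J}\pi_a\in[0,1].
\]
If $J$ is empty, then $y\le\beta$ and $P\le e^{-y}$. By concavity, $1-e^{-y}\ge y(1-e^{-\beta})/\beta\ge\eta_Ay$.

If $J$ is not empty, then $P\le\beta e^{-y}$. The function $1-\beta e^{-y}-\eta_Ay$ is concave in $y$ and non-negative at $y=0$, so it remains to check $y=1$. The function $(1-e^{-\beta})/\beta=\int_0^1e^{-\beta t}\,dt$ is convex in $\beta$ and coincides with $1-\beta/e$ at $\beta=0$ and $\beta=1$. Hence $\eta_A\le1-\beta/e$, as needed.

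\paragraph{An instrumental inequality.}
Let $A$ take values in $\F^3\cup\{\bot\}$ and $B$ in $\F^3\cup\{\nc\}$. For each affine line $\ell\subset\F^3$ fix a direction vector $z_\ell$. The instrument takes the calibration values $a\in\F^3$ and the values $(\ell,h)$, where $h:\F\to\ell$ is any function. Let $W$ be the probability, averaged uniformly over $(\ell,h)$, of the event
\[
A\in\ell,\qquad B\ne\nc,\qquad h\big(f_{AB}(z_\ell)\big)=A,
\]
and let $C'=1-\frac1m\sum_{a\in\F^3}p(a,\nc|X=a)$. We show that classical distributions satisfy
\begin{equation}
W+e^{-C'}\le1+\xi .
\label{eq:third}
\end{equation}

By convexity we may take a deterministic strategy with response $g$. The fraction $c$ of points $a\in\F^3$ with $g(a)\ne\nc$ satisfies $c\le C'$. For a line $\ell$ and $u\in\F$, let $\nu_u$ be the fraction of points $a\in\ell$ with $g(a)\ne\nc$ and $f_{a,g(a)}(z_\ell)=u$, and put $c_\ell=\sum_u\nu_u$. The event above can occur only if, for some $u$, the point $h(u)$ is among those counted by $\nu_u$. The points $h(u)$ are independent and uniform on $\ell$. Given $\ell$, the probability of the event is thus at most
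\[
1-\prod_u(1-\nu_u)\le1-e^{-c_\ell}+\frac12\sum_u\nu_u^2 ,
\]
where we used $0\le e^{-\nu}-(1-\nu)\le\nu^2/2$ in each factor.

The average of $c_\ell$ over lines is $c$, so the average of $e^{-c_\ell}$ is at least $e^{-c}\ge e^{-C'}$. The sum $\sum_u\nu_u^2$ is the probability that two independent points of $\ell$ have responses that differ from $\nc$ and agree. The two points coincide with probability $1/Q$. Otherwise, for a uniform line, they form a uniform pair of distinct points of $\F^3$. Such a pair agrees with probability at most $\xi$ by Lemma~\ref{lem:ks}, because the excluded pairs $a=a'$ always agree. Hence $W\le1-e^{-C'}+(\xi+1/Q)/2$, and \eqref{eq:third} follows from $1/Q\le\xi$.

\paragraph{Quantum violation.}
Use the maximally entangled state and Bob's bases as in the main text, with an arbitrary basis for $\bot$. For a calibration value Alice ignores her system and sends $a$, so $C'=\eta_B$. For $(\ell,h)$ she measures $\{\Pi(a,z_\ell,u)\}_u$, which by Lemma~\ref{lem:bases} does not depend on $a\in\ell$. She sends $h(u)$, or $\bot$ if her system is lost. Whenever both systems are detected, Bob's outcome satisfies $f_{AB}(z_\ell)=u$. Thus $W=\eta_A\eta_B$. If \eqref{eq:recorded} holds, \eqref{eq:third} is violated for all sufficiently large $Q$.

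\end{document}
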